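\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\EE}{\mathbb{E}}

\title{The Number of Pairwise Stable Matchings\\
in a Two-Sided Market with Discrete Money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many matchings can be pairwise stable in a
one-to-one market with bounded integer prices and strictly increasing
valuations. Suppose there are $n$ sellers and $n$ buyers, each pair has
at most $W$ feasible prices, and nobody gives the same value to more than
$\tau$ possible trades. We show that the maximum is
$\Theta(\min\{n,\tau+\log W\})^n$. For markets without ties we find the
constant: the maximum is $((1+o(1))(\log_4W)/e)^n$ when $W$ and
$n/\log W$ tend to infinity. The least number of prices with which all
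$n!$ perfect matchings can be stable in a market without ties is
$4^{n-o(n)}$.
\end{abstract}

\section{Introduction}
In a two-sided market, members of a set $U$ form partnerships with
members of a disjoint set $V$. A matching is stable when nobody wishes to
leave it, alone or together with a new partner. A market may have many
stable matchings, and their number measures how far stability alone
predicts who trades with whom.

Gale and Shapley \cite{GS} proved that stable matchings exist in the
marriage model, which has no money. Knuth \cite{Kn} asked for their
largest possible number when each side has $n$ participants with strict
preferences. The instances of Irving and Leather \cite{IL} have about
$2.28^n$ of them. Karlin, Oveis Gharan and Weber \cite{KOW} obtained the
first upper bound of the form $c^n$. Palmer and P\'alv\"olgyi \cite{PP}
lowered the base to $3.55$ by an entropy argument, and Kawarabayashi,
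Wada and Yoneda \cite{KWY} brought it below $3$; see also \cite{OSE}.

Shapley and Shubik \cite{SS} allowed payments between partners. In their
assignment game the stable matchings are those of maximum total value, so
generically there is only one. Crawford and Knoer \cite{CK} treated
discrete salaries. Ali and Farooq \cite{AF} studied a market in which
each seller-buyer pair has its own interval of integer prices and its own
linear valuations. Ali and Javaid \cite{AJ} extended this model to
arbitrary strictly increasing valuations. They call a matching pairwise
stable if some prices make it so, and they prove that one always exists.

We ask how many such matchings their market can have. Let $W$ bound the
number of prices of a pair and let $\tau$ bound the length of a tie. To
our knowledge, the dependence on these two parameters has not been
studied. One can keep a random price for every pair, break ties at
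random, and apply the bounds for the marriage model. This gives an upper
bound of the form $(c\tau^2W)^n$. No argument that counts matchings
together with their prices can remove the factor $W^n$, since $n$
isolated pairs may already have $W^n$ stable outcomes.

We show that the base of the exponential is in fact logarithmic in $W$,
and that the effects of money and of ties add. For all $n$, $W$ and
$\tau$, the maximum lies between $(m/13)^n$ and $(24m)^n$, where
$m=\min\{n,\tau+\ln W\}$ (Theorem~\ref{order}). Without ties, and when
$W$ and $n/\ln W$ tend to infinity, the maximum is
\[
\Bigl((1+o(1))\,\frac{\log_4W}{e}\Bigr)^n
\]
(Theorem~\ref{sharp}). By Br\'egman's theorem \cite{Br}, the same
expression gives the largest number of perfect matchings when every
seller is restricted to $\log_4W$ buyers. It follows that, without ties,
$4^{n-o(n)}$ prices are needed to make every perfect matching stable,
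while $4^{n-1}$ prices suffice (Theorem~\ref{threshold}). We do not
improve the constants in Knuth's case $W=\tau=1$.

Several of our tools are borrowed. Revealing a matching in random order
is Radhakrishnan's method \cite{Ra}. Palmer and P\'alv\"olgyi \cite{PP}
applied it to stable matchings, locating a participant between partners
whose positions have been revealed. Describing an object through a small
fingerprint goes back to Kleitman and Winston \cite{KW}. Arranging stable
pairs by quantiles is due to Teo and Sethuraman \cite{TS}, and heavy
paths to Sleator and Tarjan \cite{ST}. We add an entropy estimate that
needs no lattice structure, and so allows ties, and an encoding in which
a whole cluster of participants shares each digit of price information.

Section 2 fixes the model. Section 3 constructs markets with many stable
matchings, and Section 4 proves the entropy estimate. Section 5 gives a
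randomized algorithm that guesses a matching. In Section 6 we analyze it
and prove the main results.

\section{Description of the Model}
We use the model of \cite{AJ}. Let $U$ be a finite set of sellers and $V$
a finite set of buyers. Each $(i,j)\in U\times V$ has integer price
bounds $\underline\pi_{ij}\le\overline\pi_{ij}$ and strictly increasing
real functions $f_{ij}$ and $f_{ji}$. A \emph{contract} is a triple
$(i,j,x)$ with $x$ an integer in $[\underline\pi_{ij},\overline\pi_{ij}]$.
Its value is $f_{ij}(x)$ to the seller and $f_{ji}(-x)$ to the buyer.

An \emph{outcome} $\mu$ is a set of contracts involving each participant
at most once. Deleting the prices gives its matching $X$. We write
$\mu_v$ and $X_v$ for the contract and the partner of $v$. The payoffs
$q_i$ of seller $i$ and $r_j$ of buyer $j$ are the values of their
contracts, or zero if they are unmatched. The outcome is \emph{pairwise
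stable}, or simply \emph{stable}, if:
\begin{description}
\item[(p1)] all payoffs are non-negative,
\item[(p2)] no contract $(i,j,x)$ has both $f_{ij}(x)>q_i$ and
$f_{ji}(-x)>r_j$.
\end{description}
A matching is \emph{stable} if it is the matching of some stable outcome.

For positive integers $n,W,\tau$, a market has \emph{type} $(n,W,\tau)$
if $|U|=|V|=n$, every pair has at most $W$ contracts, and no participant
has more than $\tau$ contracts of equal value. If $\tau=1$, the market is
\emph{without ties}. Let $N(n,W,\tau)$ be the largest number of stable
matchings in a market of this type, and $N^*(n,W,\tau)$ the largest
number of stable perfect matchings.

Any subset of a stable outcome is stable in the market formed by the
participants it covers. This lets us concentrate on perfect matchings.

\begin{lemma}\label{perfect}
If $N^*(k,W,\tau)\le K^k$ for all $k\ge1$, then
$N(n,W,\tau)\le(1+\sqrt K)^{2n}$.
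\end{lemma}
\begin{proof}
Grouping the stable matchings by the participants they cover gives the
bound $\sum_k\binom nk^2K^k\le\bigl(\sum_k\binom nkK^{k/2}\bigr)^2$.
\end{proof}

The next lemma is the classical opposition of interests \cite{Kn}. We
include its proof for contracts.

\begin{lemma}\label{opposition}
Let $\mu$ and $\nu$ be stable outcomes with perfect matchings in a market
without ties, and let $c\in\nu\setminus\mu$. Then one party to $c$
strictly prefers $c$ to its contract in $\mu$, and the other strictly
prefers its contract in $\mu$.
\end{lemma}
\begin{proof}
Put $a=|\nu\setminus\mu|=|\mu\setminus\nu|$. Each of the $2a$
participants whose contracts differ strictly prefers one of the two
outcomes. By (p2), each contract of $\nu\setminus\mu$ has at most one
party preferring $\nu$, and each contract of $\mu\setminus\nu$ has at
most one party preferring $\mu$. These $2a$ bounds account for all $2a$
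participants, so each is attained.
\end{proof}

\section{The Buyer-Seller Schedules}
A \emph{schedule} of length $T$ is a sequence $M_0,\dots,M_{T-1}$ of
possibly empty matchings between $U$ and $V$. We say that $i$ and $j$
\emph{meet} at time $t$ if $(i,j)\in M_t$. The schedule \emph{carries} a
perfect matching $X$ if there are times $t_v\in\{0,\dots,T-1\}$, for
$v\in U\cup V$, such that\footnote{The function $\sgn$ takes the values
$-1$, $0$ and $1$.}
\begin{description}
\item[(s1)] if $(i,j)\in X$, then $t_i=t_j$ and $(i,j)\in M_{t_i}$,
\item[(s2)] if $(i,j)\in M_t$, then $\sgn(t_i-t)=\sgn(t_j-t)$.
\end{description}
Schedules will serve for both the lower bound and the sharp upper bound.

\begin{lemma}\label{schedule}
If $|U|=|V|=k$, some schedule of length $4^{k-1}$ carries all $k!$
perfect matchings.
\end{lemma}
\begin{proof}
Shorter schedules may be padded with empty matchings. The case $k=1$ is
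clear. For $k\ge2$, fix a partition $U=U_1\cup U_2$ into parts of sizes
$\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. For every partition
$V=V_1\cup V_2$ with these sizes, form a \emph{phase} of length
$4^{\lceil k/2\rceil-1}$ by running the schedules for $(U_1,V_1)$ and
$(U_2,V_2)$ simultaneously. Concatenate the phases. There are
$\binom{k}{\lfloor k/2\rfloor}\le2^{k-1}\le4^{\lfloor k/2\rfloor}$ of
them, so the length is at most $4^{k-1}$.

Given $X$, take the phase in which $V_1$ is the set of partners of $U_1$,
and choose times in this phase by induction. Then (s1) holds. If $t$ is
outside the phase, all chosen times are on the same side of $t$. If $t$
is inside, every pair in $M_t$ lies within one of the two halves, and
induction applies. Hence (s2) holds.
\end{proof}

We now turn schedules into markets.

\begin{lemma}\label{lower}
Let $1\le k\le\max\{\tau,1+\lfloor\log_4W\rfloor\}$. Then
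$N^*(k,W,\tau)=k!$, and for every $n$,
\begin{equation}\label{blocks}
N^*(n,W,\tau)\ge\Bigl(\frac{k}{e(1+k/n)}\Bigr)^n .
\end{equation}
\end{lemma}
\begin{proof}
If $k\le\tau$, give each pair one contract of value $1$ to both parties.
Every perfect matching is then stable.

Otherwise $T=4^{k-1}\le W$. Take the schedule of Lemma~\ref{schedule}, in
which every pair meets at least once. If $i$ and $j$ meet at times
$s_1<\dots<s_a$, give them the prices $1,\dots,a$ and put
\[
f_{ij}(x)=1+s_x,\qquad f_{ji}(-x)=T-s_x .
\]
These values are positive and extend to strictly increasing functions.
There are no ties, since nobody has two meetings at one time. Given a
perfect matching and its times, let each matched pair sign the contract
corresponding to its time. A violation of (p2) would be a meeting of some
$i$ and $j$ at a time $t$ with $t_i<t<t_j$, which (s2) excludes.

For (\ref{blocks}), divide the market into $g=\lceil n/k\rceil$ blocks,
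with $k_1,\dots,k_g\le k$ participants per side, and use the construction
above in each block. Give each pair from different blocks one contract,
using distinct negative values. The number of stable perfect matchings is
at least $\prod_a k_a!\ge\prod_a(k_a/e)^{k_a}\ge(n/(eg))^n$, by convexity
of $x\ln x$. Finally, $g\le n/k+1$.
\end{proof}

A slightly weaker bound holds in the linear model of \cite{AF}.

\begin{lemma}\label{linear}
There is an absolute constant $c>0$ such that, for all $n$ and $W\ge3$,
some market of type $(n,W,1)$ with linear valuations has at least
$(c\min\{n,\ln W/\ln\ln W\})^n$ stable matchings.
\end{lemma}
\begin{proof}
Take $k$ participants per side. Assign the first $k^2$ primes
$\rho_{ij}$ to the pairs, let $\rho$ be the largest, and suppose that
$\rho^{k-1}\le W$. Choose distinct $\epsilon_{ij}\in(0,1)$, allow the
prices $1,\dots,W$, and put
\[
f_{ij}(x)=\rho_{ij}x+\epsilon_{ij},\qquad
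f_{ji}(-x)=\rho W+1-\rho_{ij}x-\epsilon_{ij}.
\]
The values are positive and there are no ties. For a perfect matching
$X$, put $t=\prod_{(i,j)\in X}\rho_{ij}$ and let $(i,j)\in X$ trade at
price $t/\rho_{ij}$. A contract $(i,j,x)$ violating (p2) would have
$t<\rho_{ij}x+\epsilon_{ij}<t+1$, so $\rho_{ij}x=t$. It would then be a
signed contract, which is impossible. Thus all $k!$ perfect matchings are
stable. Since $\rho=k^{O(1)}$ for $k\ge2$, every $k$ up to a constant
multiple of $\ln W/\ln\ln W$ is admissible. Combine blocks as in
Lemma~\ref{lower}.
\end{proof}

\section{The Entropy of Stable Matchings}
Fix a market of type $(n,W,\tau)$, and let $\mu$ be a random stable
outcome whose matching $X$ is always perfect. For $A\subseteq U$, put
$\mu_A=(\mu_i)_{i\in A}$. For $0<s\le1$, let $A_s$ contain each seller
with probability $s$, independently of the others and of $\mu$. Define
\[
h(s)=1+\ln(2\tau-1+1/s).
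\]
The following lemma says that the contracts of a few sellers leave little
uncertainty about everybody's partner, however many prices there
are.\footnote{$H$ is Shannon entropy with natural logarithms. In
Lemmas~\ref{entropy} and \ref{crude}, entropies are computed for a fixed
set of sellers and then averaged over $A_s$.}

\begin{lemma}\label{entropy}
For $0<s\le1$ the following hold:
\begin{description}
\item[(i)] $\EE\sum_{i\in U}H(X_i\mid\mu_{A_s\setminus\{i\}})\le nh(s)$,
\item[(ii)] $\EE H(\mu_{A_s})\le ns\,(h(s)+1+\ln W)$.
\end{description}
\end{lemma}
\begin{proof}
(i) Call seller $i$ a \emph{suitor} of buyer $j$ if some contract
$(i,j,x)$ has $f_{ij}(x)>q_i$. His \emph{bid} is the largest
$f_{ji}(-x)$ among these contracts. For a set $A$ of sellers, let
$\beta_j$ be the highest bid of a suitor of $j$ in $A$, or $-\infty$ if
there is none. It is determined by $\mu_A$, and $r_j\ge\beta_j$ by (p2).
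Call $(i,j)$ \emph{$A$-viable} if some contract $(i,j,x)$ satisfies
\[
f_{ij}(x)\ge q_i\qquad\text{and}\qquad f_{ji}(-x)\ge\beta_j .
\]

Fix $i$ and $A$, and condition on $\mu_A=z$. Let $w_j$ be the conditional
probability that $(i,j)$ is $A$-viable, and let
$F(y)=\Pr(q_i\le y\mid z)$. If the contract $(i,j,x)$ is signed with
positive conditional probability, then $f_{ji}(-x)\ge\beta_j$, and hence
$w_j\ge F(f_{ij}(x))$. Thus $w_{X_i}\ge F(q_i)$. Since
$\Pr(F(q_i)\le y\mid z)\le y$ for $y\in[0,1]$, the conditional mean of
$-\ln F(q_i)$ is at most $1$. Gibbs' inequality gives
\begin{equation}\label{gibbs}
H(X_i\mid\mu_A=z)\le
\EE\Bigl[-\ln\frac{w_{X_i}}{\sum_jw_j}\Bigm| z\Bigr]
\le1+\ln\sum_jw_j .
\end{equation}

Now fix $\mu$ and count the pairs $(i,j)$ that are
$(A_s\setminus\{i\})$-viable. At most $\tau n$ pairs have a contract with
$f_{ij}(x)=q_i$. Any other pair is viable only if $i$ is a suitor of $j$
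and no suitor of $j$ with a strictly higher bid lies in $A_s$. Order the
suitors of $j$ by decreasing bid. At most $\tau$ bids are equal, so the
$a$-th suitor is strictly outbid by at least $a-\tau$ others. The
expected number of viable pairs is therefore at most
\[
\tau n+n\Bigl(\tau+\sum_{a\ge1}(1-s)^a\Bigr)=n(2\tau-1+1/s).
\]
Average (\ref{gibbs}) over $z$, over $A=A_s\setminus\{i\}$ and over $i$.
Concavity of the logarithm gives (i).

(ii) Give the sellers independent uniform labels in $[0,1]$, and realize
$A_s$ as the set of sellers with label below $s$. Apply the chain rule in
the order of the labels. Given that $i$ has label $u$, the set of earlier
sellers is distributed as $A_u\setminus\{i\}$. A contract is determined
by a partner and one of at most $W$ prices. By (i),
\[
\EE H(\mu_{A_s})\le n\int_0^s(h(u)+\ln W)\,du .
\]
Now use $h(u)\le h(s)+\ln(s/u)$ and $\int_0^s\ln(s/u)\,du=s$.
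\end{proof}

Choosing the sampling rate gives the correct order of growth.

\begin{lemma}\label{crude}
$N^*(n,W,\tau)\le\bigl(e^2(2\tau+\ln W)\bigr)^n$.
\end{lemma}
\begin{proof}
Choose one stable outcome for each stable perfect matching, and let $\mu$
be uniform among them. The number of these matchings is $e^{H(X)}$. For
every $A$ we have $H(X)\le H(\mu_A)+\sum_{i\notin A}H(X_i\mid\mu_A)$. The
event $i\notin A_s$ is independent of $A_s\setminus\{i\}$, so
Lemma~\ref{entropy} yields
\[
H(X)/n\le s(h(s)+1+\ln W)+(1-s)h(s)=h(s)+s(1+\ln W).
\]
Take $s=1/(1+\ln W)$.
\end{proof}

\section{An Algorithm for Guessing a Matching}
To find the sharp constant we must bound the number of matchings carried
by a schedule. We shall give a randomized algorithm that outputs each of
them with not too small a probability.

Let $W$ be larger than a suitable absolute constant. Put $L=\ln W$ and
\begin{equation}\label{parameters}
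\begin{gathered}
\Delta=\lceil\exp(L^{1/8})\rceil,\qquad T=\Delta^2W,\qquad
R=\lceil L^{1/2}\rceil,\qquad D=\lceil L^{3/4}\rceil,\\
B=\lceil T^{1/R}\rceil,\qquad b=\ln B,\qquad \Lambda=Rb,\qquad
d=\Lambda/\ln4 .
\end{gathered}
\end{equation}
Since $\ln T\le\Lambda\le\ln T+R\ln2$, we have $\Lambda=L+O(L^{1/2})$,
$b=O(L^{1/2})$ and $d=(1+o(1))\log_4W$.\footnote{Implied constants are
absolute. Unless stated otherwise, $o(1)$ denotes a function of $W$ alone
that tends to zero as $W\to\infty$.}

Fix a schedule of length $T$ on $n$ sellers and $n$ buyers. Assume that
the graph $G=\bigcup_tM_t$ has maximum degree at most $\Delta$. Distances
are taken in $G$. Write times with $R$ digits in base $B$. A
\emph{window of level} $\ell\in\{0,\dots,R\}$ is an interval consisting
of the times with prescribed first $\ell$ digits.

Before stating the algorithm we describe what it has to guess. Fix a
carried matching $X$ and its times. Let $I_\ell(v)$ be the window of
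level $\ell$ containing $t_v$.

For each participant $v$, form the set of the first $D$ distinct
participants whom $v$ meets after $t_v$, if there are that many. Do the
same going backwards from $t_v$. This gives at most $4n$ sets of size
$D$. There is a set $S\subseteq U\cup V$ intersecting all of them, with
\begin{equation}\label{sigma}
|S|\le\sigma:=n(2\ln D+4)/D .
\end{equation}
Indeed, select each participant independently with probability
$(\ln D)/D$, and add one member of each set that was missed. A set is
missed with probability at most $1/D$, so the expected size is at most
$\sigma$. Fix such an $S$ and call its members \emph{anchors}.

A participant $v$ is \emph{attached} to an anchor $w$ \emph{at level}
$\ell$ if they meet at two times $t,t'\in I_\ell(w)$ with $t<t_w<t'$. By
(s2), we then have $t<t_v<t'$, so $I_\ell(v)=I_\ell(w)$. Attachment at
one level implies attachment at all smaller levels. Nobody is attached at
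level $R$, where windows are single times.

Join two anchors at level $\ell$ if they have the same window of that
level and are at distance at most $3$. The connected components are the
\emph{clusters} of level $\ell$. Clusters of different levels are
regarded as distinct. A cluster of level $\ell<R$ is a disjoint union of
clusters of level $\ell+1$, its \emph{children}, so the clusters form a
forest. A pair of $X$ \emph{belongs} to a cluster $C$ if both its members
are attached to anchors in $C$ at the level of $C$. Let $k(C)$ be the
number of these pairs.

\begin{lemma}\label{same}
Let $v$ and $v'$ be equal, or partners in $X$. If $v$ is attached to $w$
at level $\ell$ and $v'$ is attached to $w'$ at a level $\ell'\ge\ell$,
then $w$ and $w'$ lie in the same cluster of level $\ell$.
\end{lemma}
\begin{proof}
By (s1), $t_v=t_{v'}$, so $I_\ell(w)=I_\ell(v)=I_\ell(v')=I_\ell(w')$.
The distance from $w$ to $w'$ is at most $3$.
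\end{proof}

Thus a pair belongs to at most one cluster of each level. The values of
$k$ on the children of $C$ sum to at most $k(C)$, and $k(C)=0$ at level
$R$.

A \emph{cut} is a family $\mathcal C$ of clusters that partitions $S$.
The proper ancestors of its members are called \emph{opened}, and we
write $\omega$ for their number. Put $\varphi(k)=k\ln(k/e)$, with
$\varphi(0)=0$. The \emph{cost} of the cut is
\begin{equation}\label{cost}
b\,\omega+\sum_{C\in\mathcal C}\varphi(k(C))
+\Bigl(n-\sum_{C\in\mathcal C}k(C)\Bigr)\ln(2D).
\end{equation}
The three terms will pay for digits, for the pairs inside the clusters of
the cut, and for the remaining pairs. The number $4$ enters the upper
bound in the next lemma.

\begin{lemma}\label{cut}
There is a cut $\mathcal C$ of cost at most
$n(\ln(d/e)+8D/\Lambda)$ with $k(C)\le\Lambda$ for all $C\in\mathcal C$.
\end{lemma}
\begin{proof}
Let $C$ be a cluster of level $\ell$. Put $k=k(C)$ and
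$\lambda=(R-\ell)b$. Define cuts of the subtree rooted at $C$, and their
costs, as above, with $C$ in place of $S$ and $k$ in place of $n$.

The \emph{heavy cut} of this subtree is $\{C\}$ if $\ell=R$. Otherwise it
consists of the heavy cut of a child with the largest value of $k$,
together with all the other children. We claim that it costs at most
$\lambda+\psi(k)$, where
\[
\psi(k)=\int_0^k\ln\max\{2D,y/4\}\,dy .
\]
This is clear at level $R$. Otherwise let $a_1\ge a_2\ge\cdots$ be the
values of $k$ on the children, and let $a_0=k-\sum_{p\ge1}a_p$. By
induction, the cost is at most
\[
\lambda+\psi(a_1)+\sum_{p\ge2}\varphi(a_p)+a_0\ln(2D).
\]
Divide $[a_1,k]$ into intervals of lengths $a_0,a_2,a_3,\dots$. The
integrand of $\psi$ contributes at least $a_0\ln(2D)$ on the first. For
$p\ge2$, the interval of length $a_p$ starts at or after $a_1\ge a_p$, so
it contributes at least
\[
\int_{a_p}^{2a_p}\ln(y/4)\,dy=\varphi(a_p).
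\]
This proves the claim. We also have
\[
\psi(k)\le\int_0^k\ln(y/4)\,dy+\int_0^{8D}\ln(8D/y)\,dy
=\varphi(k)-k\ln4+8D .
\]

Put $\gamma=\ln d-2+8D/\Lambda$. As $W$ is large, $\ln(2D)\le\gamma$. We
show, by downward induction on the level, that the subtree at $C$ has a
cut of cost at most $k(\gamma+\lambda/\Lambda)$, all of whose members
$C'$ have $k(C')\le\Lambda$.

If $k=0$, take $\{C\}$. If $0<k\le\Lambda$, take the cheaper of $\{C\}$,
which costs $\varphi(k)$, and the heavy cut. Averaging their costs with
weights $1-k/\Lambda$ and $k/\Lambda$ bounds the smaller one by
\[
\varphi(k)+\frac k\Lambda(\lambda-k\ln4+8D)
=k\Bigl(\ln k-\frac kd-1+\frac{8D+\lambda}{\Lambda}\Bigr)
\le k\Bigl(\gamma+\frac\lambda\Lambda\Bigr),
\]
because $\ln k-k/d\le\ln d-1$. If $k>\Lambda$, then $\ell<R$. Open $C$
and use the cuts of its children given by induction. Since
$\ln(2D)\le\gamma$, the cost is at most
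$b+k(\gamma+(\lambda-b)/\Lambda)\le k(\gamma+\lambda/\Lambda)$.

Finally, combine these cuts for the clusters of level $0$, where
$\lambda=\Lambda$. A pair belonging to none of these clusters contributes
$\ln(2D)\le\gamma+1$. The total is at most $n(\gamma+1)$.
\end{proof}

The algorithm below sees only the schedule. Each choice is uniform among
the stated options. If an instruction cannot be carried out, the
algorithm fails.

\begin{description}
\item[Input:] A schedule of length $T$ whose graph $G$ has maximum degree
at most $\Delta$.
\item[Output:] A perfect matching, or failure.
\item[Step 0:] Choose a set $S$ of at most $\sigma$ participants, and a
level $\ell(w)\in\{0,\dots,R\}$ for each $w\in S$.
\item[Step 1:] For $\ell=1,\dots,R$, let each $w\in S$ with
$\ell(w)\ge\ell$ choose a pointer to a participant at distance at most
$3$, possibly itself. Those pointing to themselves choose an $\ell$-th
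digit. The others copy their $\ell$-th digit by following the pointers.
The digits of $w$ define a window $I(w)$ of level $\ell(w)$.
\item[Step 2:] For each $w\in S$ and each $v$ whom $w$ meets in $I(w)$,
mark their first and last meeting times in $I(w)$. Choose a position for
$w$ among its marks: at a mark, between consecutive marks, or at either
end. Declare $v$ \emph{bound} to $w$ if this position is strictly between
their two marks. A participant bound to no member of $S$ is \emph{free}.
\item[Step 3:] While some free participant is unmatched, take the first
one, $v$, in a fixed order. If $v$ meets $w\in S$ at time $t$, the window
and position of $w$ tell whether $w$ is before, at or after $t$. Let
$J_v$ be the set of times that compare with every such $t$ as the
corresponding $w$ does. Choose the partner of $v$ among those whom $v$
meets during $J_v$.
\item[Step 4:] Join members of $S$ that have the same level and window
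and are at distance at most $3$. For each component, choose a bijection
between the unmatched sellers and the unmatched buyers bound to its
members.
\end{description}
The comparison in Step 3 is indeed determined. If $t\notin I(w)$, the
window decides it. Otherwise $t$ lies weakly between the two marks of $v$
and $w$. Since $v$ is free, the position of $w$ is at one of these marks,
before both, or after both.

\section{The Number of Pairwise Stable Matchings}
We first analyze the algorithm and then return to markets.

\begin{lemma}\label{carried}
For large $W$ there is a number $Q=(1+o(1))(\log_4W)/e$, depending only
on $W$, with the following property. For every $n$, a schedule of length
$T$ on $n$ sellers and $n$ buyers, whose graph has maximum degree at most
$\Delta$, carries at most $Q^n$ perfect matchings.
\end{lemma}
\begin{proof}
Fix a carried matching $X$, its times, its anchors, and a cut
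$\mathcal C$ from Lemma~\ref{cut}. We describe a run that outputs $X$. A
choice among $a$ options is charged $\ln a$, so the total charge is minus
the logarithm of the probability of the run.

In Step 0, choose the true anchors, and let $\ell(w)$ be the level of the
member of $\mathcal C$ containing $w$. Since $\sigma\le2n$, there are at
most $(2en/\sigma)^\sigma\le(eD)^\sigma$ sets of size at most $\sigma$.
The charge is at most $\sigma\ln(eD(R+1))$.

The anchors treated at level $\ell$ in Step 1 are exactly the members of
the clusters of that level that are opened or lie in $\mathcal C$. In
each such cluster, direct the pointers along a spanning tree towards one
root, and let the root choose the true digit. Then
$I(w)=I_{\ell(w)}(w)$. A pointer has at most $4\Delta^3$ options, and at
most $\omega+|\mathcal C|\le\omega+\sigma$ digits are chosen. The charge
is at most $\sigma R\ln(4\Delta^3)+b(\omega+\sigma)$.

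In Step 2, choose the true position of each $t_w$. Each anchor has at
most $2\Delta$ marks, so the charge is at most $\sigma\ln(4\Delta+1)$.
Now $v$ is bound to $w$ exactly when it is attached to $w$ at level
$\ell(w)$. Apply Lemma~\ref{same}, recalling that $\mathcal C$ partitions
$S$. A participant is bound to anchors of at most one member of
$\mathcal C$. If both members of a pair of $X$ are bound, the pair
belongs to a member of $\mathcal C$, and the converse is immediate. Hence
exactly $n-\sum_{C\in\mathcal C}k(C)$ pairs of $X$ have a free member.

In Step 3, condition (s2) shows that $J_v$ is an interval containing
$t_v$. By its definition, $v$ meets no anchor during
$J_v\setminus\{t_v\}$. By the choice of the anchors, $v$ therefore meets
fewer than $D$ distinct participants in $J_v$ after $t_v$, and fewer than
$D$ before. So there are fewer than $2D$ options, and $X_v$ is one of
them by (s1). Choose it. The charge is at most $\ln(2D)$ for each pair
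with a free member.

The components in Step 4 are the members of $\mathcal C$. The unmatched
participants bound to anchors in $C$ are those of the $k(C)$ pairs
belonging to $C$. Choosing these pairs is charged
$\ln(k(C)!)\le\varphi(k(C))+1+\ln\Lambda$.

The total charge is thus at most the cost (\ref{cost}) plus
\[
\sigma\bigl(\ln(eD(R+1))+R\ln(4\Delta^3)+b+\ln(4\Delta+1)+1+\ln\Lambda\bigr).
\]
By (\ref{parameters}) and (\ref{sigma}), this last quantity is
$O(\sigma L^{5/8})=O(nL^{-1/8}\ln L)$. Also $D/\Lambda=O(L^{-1/4})$. By
Lemma~\ref{cut}, every carried matching is output with probability at
least $Q^{-n}$, where $\ln Q=\ln(d/e)+O(L^{-1/8}\ln L)$. These
probabilities sum to at most $1$.
\end{proof}

Our first theorem covers every market in the model.

\begin{theorem}\label{order}
For all positive integers $n$, $W$ and $\tau$,
\[
(m/13)^n\le N(n,W,\tau)\le(24m)^n,
\qquad\text{where } m=\min\{n,\tau+\ln W\}.
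\]
\end{theorem}
\begin{proof}
Take $k=\min\{n,\max\{\tau,1+\lfloor\log_4W\rfloor\}\}$ in
Lemma~\ref{lower}. Then $m/(1+\ln4)\le k\le n$, and the lower bound
follows from $2e(1+\ln4)<13$.

By Lemma~\ref{crude}, we may apply Lemma~\ref{perfect} with
$K=e^2(2\tau+\ln W)$. Here
\[
(1+\sqrt K)^2\le(e+1/\sqrt2)^2(2\tau+\ln W)\le24(\tau+\ln W).
\]
Moreover, there are at most $(n+1)^n\le(24n)^n$ matchings in all.
\end{proof}

The main result determines the constant when there are no ties. Its proof
shows that, once a few contracts are revealed, almost all of a random
stable matching is carried by a single schedule.

\begin{theorem}\label{sharp}
As $W\to\infty$, uniformly in $n$,
\[
N(n,W,1)\le\Bigl((1+o(1))\,\frac{\log_4W}{e}\Bigr)^n .
\]
If also $n/\ln W\to\infty$, then $N(n,W,1)^{1/n}\sim(\log_4W)/e$.
\end{theorem}
\begin{proof}
The lower bound is (\ref{blocks}) with $k=1+\lfloor\log_4W\rfloor$. By
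Lemma~\ref{perfect}, it is enough to prove the upper bound for $N^*$.

Fix a market of type $(n,W,1)$ with a stable perfect matching, and choose
$\mu$ as in Lemma~\ref{crude}. Use the parameters (\ref{parameters}). Put
$s=L^{-2}$, $A=A_s$ and $Z=(A,\mu_A)$. Given $Z=z$, call a contract
$c=(i,j,x)$ \emph{good} if
\[
\Pr((i,j)\in X\mid z)\ge1/\Delta\qquad\text{and}\qquad
\Pr(c\in\mu\mid z)\ge1/T .
\]
The pairs satisfying the first inequality form a graph of maximum degree
at most $\Delta$. Let $Y$ be the set of participants whose contract in
$\mu$ is not good.

We first show that $Y$ is small. By Markov's inequality, the pair of
seller $i$ fails the first inequality with conditional probability at
most $H(X_i\mid Z=z)/\ln\Delta$. At most $\Delta W$ contracts of $i$
satisfy the first inequality. Those among them that fail the second have
total probability at most $\Delta W/T=1/\Delta$. Since conditioning does
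not increase entropy, Lemma~\ref{entropy}(i) gives
\begin{equation}\label{epsilon}
\EE|Y|\le2\varepsilon n,\qquad
\varepsilon:=\frac{h(s)}{\ln\Delta}+\frac1\Delta=O(L^{-1/8}\ln L).
\end{equation}

Next we build a schedule from $z$. A good contract $c=(i,j,x)$ lies in
some stable outcome with a perfect matching. By Lemma~\ref{opposition} we
may define
\[
\theta(c)=\Pr(q_i<f_{ij}(x)\mid z)=\Pr(r_j>f_{ji}(-x)\mid z),
\qquad t(c)=\lfloor T\theta(c)\rfloor .
\]
Since $\theta(c)\le1-1/T$, we have $0\le t(c)\le T-1$. Let $c$ and $c'$
be good contracts. If they have the same seller and he prefers $c'$, or
the same buyer and she prefers $c$, then
\[
\theta(c')\ge\theta(c)+\Pr(c\in\mu\mid z)\ge\theta(c)+1/T,
\]
and so $t(c')>t(c)$. Thus, among good contracts, sellers prefer later
times and buyers prefer earlier times. In particular, the pairs of the
good contracts with $t(c)=t$ form a matching $M_t$.

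Delete the participants in $Y$ from this schedule, and put
$t_v=t(\mu_v)$ for $v\notin Y$. These times satisfy (s1) for the part of
$X$ outside $Y$. To check (s2), let $c$ be a good contract between
$i,j\notin Y$. If $c\in\mu$, then $t_i=t_j=t(c)$. Otherwise
Lemma~\ref{opposition} leaves two cases. If $i$ prefers $c$ and $j$
prefers $\mu_j$, both times are smaller than $t(c)$. In the opposite case
both are larger.

By Lemma~\ref{carried}, given $Z$ and $Y$ there are at most
$Q^{n-|Y|/2}\le Q^n$ possibilities for $X$ outside $Y$. Inside $Y$, the
matching is perfect and stable in the market formed by $Y$. By
Lemma~\ref{crude}, it has at most $(e^2(2+L))^{|Y|/2}$ possibilities.

Let $H_2$ be the binary entropy function. By subadditivity, concavity and
(\ref{epsilon}), $H(Y)\le2nH_2(\varepsilon)$ for large $W$. Since $A$ is
independent of $X$, Lemma~\ref{entropy}(ii) now gives
\begin{align*}
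H(X)&\le H(\mu_A\mid A)+H(Y)+H(X\mid Z,Y)\\
&\le n\bigl(s(h(s)+1+L)+2H_2(\varepsilon)
+\varepsilon\ln(e^2(2+L))+\ln Q\bigr)\\
&=n\bigl(\ln Q+O(L^{-1/8}\ln^2L)\bigr).
\end{align*}
The number of stable perfect matchings is $e^{H(X)}$, so the upper bound
follows.
\end{proof}

Finally, we find how many prices are needed before stability can fail to
exclude any perfect matching.

\begin{theorem}\label{threshold}
Let $W_n$ be the least $W$ for which some market of type $(n,W,1)$ has
all $n!$ perfect matchings stable. Then $W_n\le4^{n-1}$, and
$W_n^{1/n}\to4$ as $n\to\infty$.
\end{theorem}
\begin{proof}
The first assertion is contained in Lemma~\ref{lower}. Since
$n!\ge(n/e)^n$, Lemma~\ref{crude} shows that $W_n\to\infty$.
Theorem~\ref{sharp} then gives $n\le(1+o(1))\log_4W_n$.
\end{proof}

\section{Conclusion}
In a market with bounded discrete money, the largest number of pairwise
stable matchings is $\Theta(\min\{n,\tau+\log W\})^n$. Without ties, the
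base is asymptotic to $(\log_4W)/e$ when $W$ and $n/\log W$ are large.
Two questions remain. The proof of Theorem~\ref{sharp} uses opposition of
interests, which fails with ties, and we do not know the sharp constant
for $\tau\ge2$. For linear valuations without ties, Lemma~\ref{linear}
and Theorem~\ref{sharp} leave a gap of order $\log\log W$ in the base.
Closing it would tell whether the strictly increasing valuations of
\cite{AJ} allow essentially more stable matchings than the linear
valuations of \cite{AF}.

\begin{thebibliography}{99}
\bibitem{AF} Y.~Ali and R.~Farooq. Pairwise stability in a two-sided
matching market with indivisible goods and money. \emph{J. Oper. Res.
Soc. Japan} 54 (2011).
\bibitem{AJ} Y.~Ali and A.~Javaid. Pairwise stability in two sided market
with strictly increasing valuation functions. \emph{Discrete Math. Theor.
Comput. Sci.} 19(1) (2017), \#10.
\bibitem{Br} L.~M. Br\'egman. Some properties of nonnegative matrices and
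their permanents. \emph{Soviet Math. Dokl.} 14 (1973), 945--949.
\bibitem{OSE} Counting stable matchings: one-sided entropy and sharp
stable-pair bounds. Preprint, arXiv:2612.30765, 2026.
\bibitem{CK} V.~P. Crawford and E.~M. Knoer. Job matching with
heterogeneous firms and workers. \emph{Econometrica} 49 (1981), 437--450.
\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the
stability of marriage. \emph{Amer. Math. Monthly} 69 (1962), 9--15.
\bibitem{IL} R.~W. Irving and P.~Leather. The complexity of counting
stable marriages. \emph{SIAM J. Comput.} 15 (1986), 655--667.
\bibitem{KOW} A.~R. Karlin, S.~Oveis Gharan and R.~Weber. A simply
exponential upper bound on the maximum number of stable matchings.
\emph{Proc. STOC}, 2018. arXiv:1711.01032.
\bibitem{KWY} K.~Kawarabayashi, H.~Wada and M.~Yoneda. A sub-$3^n$ upper
bound on the number of stable matchings. Preprint, arXiv:2611.06604, 2026.
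\bibitem{KW} D.~J. Kleitman and K.~J. Winston. On the number of graphs
without 4-cycles. \emph{Discrete Math.} 41 (1982), 167--172.
\bibitem{Kn} D.~E. Knuth. \emph{Mariages stables et leurs relations avec
d'autres probl\`emes combinatoires}. Presses de l'Universit\'e de
Montr\'eal, 1976.
\bibitem{PP} C.~Palmer and D.~P\'alv\"olgyi. At most $3.55^n$ stable
matchings. \emph{Proc. FOCS}, 2021. arXiv:2011.00915.
\bibitem{Ra} J.~Radhakrishnan. An entropy proof of Bregman's theorem.
\emph{J. Combin. Theory Ser. A} 77 (1997), 161--164.
\bibitem{SS} L.~S. Shapley and M.~Shubik. The assignment game I: the
core. \emph{Internat. J. Game Theory} 1 (1972), 111--130.
\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic
trees. \emph{J. Comput. System Sci.} 26 (1983), 362--391.
\bibitem{TS} C.-P. Teo and J.~Sethuraman. The geometry of fractional
stable matchings and its applications. \emph{Math. Oper. Res.} 23 (1998),
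874--891.
\end{thebibliography}
\end{document}
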